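\documentclass[11pt, a4paper, oneside]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\pcr}{\mathrm{pcr}}
\newcommand{\krr}{\mathrm{krr}}
\newcommand{\gf}{\mathrm{gf}}
\newcommand{\tphi}{\widetilde{\phi}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Nyström kernel PCR and ridge regression]{Nyström kernel PCR versus ridge regression for an arbitrary distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel principal component regression (PCR) with the Nyström method has been proposed as a substitute for Nyström kernel ridge regression. We determine how much this substitution can cost when the design is random. Take any kernel bounded by $B$, any landmarks independent of the sample and any distribution with a square-integrable response. We prove that PCR with a suitable eigenvalue threshold has at most $2+\varepsilon$ times the mean squared error of ridge regression with parameter $\gamma$, once the sample size and $\gamma/B$ exceed a constant depending on $\varepsilon$ alone. No regression model or zero-mean assumption is needed, and there is no logarithmic factor or additive remainder. The constant $2$ is optimal, and for small $\gamma$ the worst ratio is of exact order $(B/\gamma)^2$. The proof writes PCR as an average of ridge regressions with complex parameters and controls these by leaving out three observations. As an application we compare early stopping with ridge regression in the same generality, and show that PCR can be arbitrarily worse than early stopping.

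\medskip
\noindent\textbf{Keywords:} Kernel methods, Nyström method, PCR, ridge regression, random design, early stopping, learning theory
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Ridge regression and principal component regression are two classical ways to regularize least squares. The first shrinks every principal direction of the data. The second keeps some directions and discards the others. Both extend to kernels, and both become scalable through the Nyström method, which restricts the fitted function to the span of $m$ landmarks \cite{WS}.

Hallgren \cite{Hal} derived centred Nyström kernel PCA, built Nyström kernel PCR on its principal scores, and proposed this as an alternative to Nyström kernel ridge regression (KRR). The evidence was an experiment in which the two methods performed similarly. The question left open is whether PCR is a safe replacement on every problem.

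For a linear model with fixed design the answer is yes: PCR is within a factor $4$ of ridge regression \cite{DFKU}. The argument diagonalizes both estimators and the error in one basis. With a random design the error is measured by the population covariance, which does not commute with the empirical one, and the argument breaks down. The Nyström method adds a second difficulty, since the regression function will rarely lie in the span of the landmarks.

In this paper we answer the question for random design. Let $k(x,x)\le B$, let $f^*(x)=\E[Y\mid X=x]$, and write $\Ecal(\hat f)=\E(\hat f(X)-f^*(X))^2$ for the error at a new point. Let $\hat f^{\krr}_\gamma$ penalize the \emph{sum} of squared residuals by $\gamma\|f\|^2_\Hcal$, and let $\hat f^{\pcr}_\theta$ retain the components whose eigenvalue in the centred Nyström kernel matrix exceeds $\theta$. For each $\varepsilon>0$ there is a number $L$, depending on nothing else, such that for $n\ge L$ observations and landmarks independent of them
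\[
 \inf_{\theta}\ \Ecal(\hat f^{\pcr}_\theta)\ \le\ (2+\varepsilon)\ \inf_{\gamma\ge LB}\ \Ecal(\hat f^{\krr}_\gamma).
\]
The inequality holds separately for every distribution with $\E Y^2<\infty$. It includes full kernel PCR and linear PCR with bounded covariates. It compares the actual errors, so every guarantee on the expected error of KRR in this range is inherited by PCR. There is no inequality in the other direction, since ridge regression saturates and PCR does not \cite{DFH}.

Our contributions are the following.
\begin{enumerate}
\item The comparison above, with an explicit randomized threshold (Theorem \ref{thm:main}), and a resulting risk bound for centred Nyström kernel PCR (Corollary \ref{cor:oracle}).
\item The order of the worst ratio for every $\gamma>0$, and the optimality of the constant $2$ (Theorem \ref{thm:worst}).
\item Two obstructions: a threshold fixed in advance can lose an unbounded factor, and so can the reuse of landmarks as training points (Propositions \ref{prop:fixed} and \ref{prop:reuse}).
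\item A comparison of early stopping with ridge regression for every distribution, and a proof that PCR admits no such comparison with early stopping (Theorem \ref{thm:gf} and Proposition \ref{prop:gf}).
\end{enumerate}

Sections \ref{sec:prev} and \ref{sec:back} cover earlier work and definitions. Section \ref{sec:circle} links the two estimators and Section \ref{sec:prelude} treats a fixed design. The main result is in Section \ref{sec:acc}, its sharpness in Section \ref{sec:worst} and early stopping in Section \ref{sec:appl}. Section \ref{sec:conc} concludes. All proofs are collected in the appendix.

\subsection*{Notation}
We write $u\otimes v$ for the operator $h\mapsto\langle v,h\rangle u$ and $\preceq$ for the order of self-adjoint operators. Real spaces are complexified when needed, with inner products linear in the second argument. The letter $C$ denotes absolute constants and $C_\eta$ denotes quantities of the form $C\eta^{-C}$. Both may change between occurrences.

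\section{Previous work}\label{sec:prev}

The closest result is that of Dhillon, Foster, Kakade and Ungar \cite{DFKU}, who obtained the factor $4$ for a fixed design with the threshold $\theta=\gamma$. For random design, Dicker, Foster and Hsu \cite{DFH} compared kernel PCR and KRR through minimax rates. Rates under the Nyström method are known for KRR \cite{RCR} and for general spectral estimators \cite{LC}. These results bound the error over a smoothness class and do not order the estimators on a given distribution. Finer descriptions of the error of PCR are available for sub-Gaussian designs \cite{HW} and in random matrix limits \cite{GR}.

Comparisons on each distribution have been studied for early stopping. Ali, Kolter and Tibshirani \cite{AKT} showed that gradient flow is within a factor $1.69$ of ridge regression. For the error at a new point their bound is averaged over a prior on the signal. Wu, Bartlett, Kakade, Lee and Yu \cite{Wu} proved a constant-factor comparison for each signal, in a well-specified linear model whose design has independent sub-Gaussian coordinates. Those assumptions allow them to treat arbitrarily small ridge parameters, which our results do not. We know of no earlier comparison of PCR with ridge regression for an arbitrary random design.

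\begin{table}[h]
\small
\caption{Comparisons with ridge regression that hold problem by problem}
\begin{tabular}{lllll}
\toprule
 & Estimator & Design & Regression function & Factor\\
\midrule
This paper & PCR & random, bounded kernel & arbitrary & $2+\varepsilon$\\
This paper & gradient flow & random, bounded kernel & arbitrary & $1.69$\\
\cite{DFKU} & PCR & fixed & linear & $4$\\
\cite{AKT} & gradient flow & fixed & linear & $1.69$\\
\cite{Wu} & gradient descent & random, independent coordinates & linear & constant\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools are borrowed. Passing between test and training residuals by exchangeability is the method of Mourtada and Rosasco \cite{MR}. The formula in Section \ref{sec:circle} is a form of the Riesz projection \cite{Kato}, and an algorithmic reduction of PCR to ridge regression appears in \cite{FMMS}. The first inequality of Lemma \ref{lem:add} is a version of the Ward identity from random matrix theory. Lemma \ref{lem:three} was suggested by the hybrid argument of \cite{BBBV}.

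\section{Background}\label{sec:back}

Let $(X_i,Y_i)_{i\le n}$ and $(X,Y)$ be independent and identically distributed, with $\E Y^2<\infty$. The noise variance $\sigma^2(x)=\mathrm{Var}(Y\mid X=x)$ may depend on $x$ in any way. Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $\Hcal$, feature map $\phi$ and $k(x,x)\le B$.

Let $\Hcal_S$ be the span of the feature vectors of the landmarks, and $\tphi(x)$ the projection of $\phi(x)$ onto $\Hcal_S$. We also allow $\Hcal_S=\Hcal$, which is the full method. The landmarks may be chosen by any rule that uses only $X_1,\dots,X_a$ and randomness independent of the data. Thus $a=0$ covers fixed landmarks, landmarks from a separate unlabelled sample, and landmarks that are set aside before fitting. Uniform subsampling of the training inputs, as in \cite{Hal}, corresponds to $a=m$.

Write $\bar\phi$ and $\bar Y$ for the sample means of $\tphi(X_i)$ and $Y_i$, and put
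\[
 \Sigma_n=\sum_{i=1}^n(\tphi(X_i)-\bar\phi)\otimes(\tphi(X_i)-\bar\phi).
\]
Its eigenvectors are the Nyström principal components, and its eigenvalues are $n$ times the explained variances. A function $\psi$ on $[0,\infty)$ with $\psi(0)=1$, called a \emph{filter}, defines the estimator
\begin{equation}\label{eq:est}
 \hat f_\psi(x)=\bar Y+\Big\langle\tphi(x)-\bar\phi,\ g(\Sigma_n)\sum_{i=1}^nY_i(\tphi(X_i)-\bar\phi)\Big\rangle,
 \qquad g(s)=\frac{1-\psi(s)}{s}.
\end{equation}
The value of $g(0)$ is immaterial. We consider
\[
 \psi^{\pcr}_\theta(s)=\mathbf 1\{s\le\theta\},\qquad
 \psi^{\krr}_\gamma(s)=\frac{\gamma}{s+\gamma},\qquad
 \psi^{\gf}_t(s)=e^{-ts}.
\]
The first is least squares on the principal scores, as in \cite{Hal}, with the dimension set to the number of eigenvalues above $\theta$. The second is Nyström KRR with an unpenalized intercept. (The ridge baseline in \cite{Hal} centres only the response.) The third is gradient flow on the centred data, stopped at time $t$.

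Replacing $\bar Y$ and $\bar\phi$ by zero gives the estimators \emph{without intercept}. Unless we say otherwise, our comparisons hold when both estimators have an intercept and when neither has.

\section{Kernel PCR as an average of ridge regressions}\label{sec:circle}

For complex $z\notin[0,\infty)$, let $\hat f_z$ be the estimator with filter $\psi_z(s)=z/(z-s)$. This is ridge regression with parameter $-z$.

\begin{proposition}[Circle formula]\label{prop:circle}
If $\theta>0$ is not an eigenvalue of $\Sigma_n$, then
\[
 \hat f^{\pcr}_\theta=\frac1{2\pi}\int_{-\pi}^{\pi}\hat f_{\theta e^{i\varphi}}\,d\varphi .
\]
\end{proposition}

Adding one observation can change the principal components completely, whereas each $\hat f_z$ changes by an explicit rank-one update. The formula lets us work with these updates. The price is that $\hat f_z$ becomes unstable as $z$ approaches the positive axis.

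\section{Prelude: A fixed design}\label{sec:prelude}

The constant $2$ is already visible when the error is measured at the training inputs. The next statement is a randomized form of the classical comparison between shrinking a coordinate and keeping or discarding it \cite{DJ}.

\begin{proposition}\label{prop:prelude}
Let the inputs be fixed and the noise variance constant. Let $\psi$ decrease continuously from $1$ to $0$, and draw $\Theta$ independently of the data with
\[
 \p(\Theta\ge s)=\frac{\psi(s)^2}{\psi(s)^2+(1-\psi(s))^2}.
\]
Then the mean squared error of $\hat f^{\pcr}_\Theta$ at the training inputs is at most twice that of $\hat f_\psi$.
\end{proposition}

This covers both ridge regression and gradient flow. We will see that for arbitrary random designs the conclusion survives for the former and fails for the latter.

\section{Statistical accuracy of Nyström kernel PCR}\label{sec:acc}

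We use the threshold that Proposition \ref{prop:prelude} assigns to ridge regression, conditioned on a compact interval. Given $\eta\in(0,1/4]$, let $\Theta$ be independent of everything else, with $\Theta/\gamma$ having density proportional to
\[
 \frac{s}{(1+s^2)^2},\qquad \eta\le s\le1/\eta .
\]
The error $\Ecal(\hat f^{\pcr}_\Theta)$ includes the expectation over $\Theta$. For each draw the estimator is an ordinary PCR fit, and no predictions are averaged. To allow landmarks from the training set, define
\[
 \Ecal_a(\hat f)=\Ecal(\hat f)+\frac1{n-a-1}\sum_{i=1}^a\E\big(\hat f(X_i)-f^*(X_i)\big)^2 ,
\]
so that $\Ecal_0=\Ecal$.

\begin{theorem}[Comparison with ridge regression]\label{thm:main}
For every $\varepsilon\in(0,1)$ there are $\eta\in(0,1/4]$ and $L\le C\varepsilon^{-C}$, depending only on $\varepsilon$, with the following property. If $n-a\ge L$ and $\gamma\ge LB$, then for every kernel, distribution and landmark rule as in Section \ref{sec:back}
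\[
 \Ecal(\hat f^{\pcr}_\Theta)\le(2+\varepsilon)\,\Ecal_a(\hat f^{\krr}_\gamma).
\]
In particular, some deterministic $\theta\in[\eta\gamma,\gamma/\eta]$ satisfies the same bound.
\end{theorem}

In the usual normalization $\lambda=\gamma/n$ the condition reads $\lambda\ge LB/n$. For large $n$ it holds for the choices of $\lambda$ that give the minimax rates when $f^*\in\Hcal$ and the eigenvalues decay polynomially \cite{RCR}.

The constant $L$ does not grow with $m$ or $n$. In this range the regularized empirical covariance operator need not be comparable to its population version, since there may be directions of large variance that the sample has missed. Proposition \ref{prop:fixed} shows that such directions can harm PCR at any given threshold. The work in the proof is to show that they cannot do so at many thresholds.

\subsection*{Proof outline}
\begin{enumerate}
\item Split the error into a signal problem and one problem for the noise of each observation.
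\item In each problem, compare the training residuals of the two estimators. This gives the constant $2$.
\item Write the difference between the test and training residuals of PCR as an integral over $z=\Theta e^{i\varphi}$. After averaging over $\Theta$, the squared training residual of $\hat f_z$ is of order at most $|\varphi|^{-1}$ times the ridge error.
\item Bound the squared test residual of $\hat f_z$ by $|\varphi|^{-b}$ times that quantity. The integral converges if $b<1$. The usual leave-one-out argument only gives $b=2$.
\item Obtain $b=6/7$ by isolating the directions missed by the sample (Lemma \ref{lem:refit}) and counting their influence with three added observations (Lemma \ref{lem:three}).
\end{enumerate}

\subsection{A corollary}

Ridge regression is easy to analyse in expectation \cite{MR}, and Theorem \ref{thm:main} transfers that analysis. Let $\lambda_j$ be the eigenvalues of the centred covariance operator of $\phi(X)$, and let $\mathcal N(\lambda)=\sum_j\lambda_j/(\lambda_j+\lambda)$.

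\begin{corollary}\label{cor:oracle}
Take $\eta$ and $L$ from Theorem \ref{thm:main} with $\varepsilon=1/5$. Let the landmarks be $m$ further independent copies of $X$, and suppose that $\sigma^2(x)\le\sigma^2$, $n\ge L$ and $\gamma\ge LB$. Then centred Nyström kernel PCR satisfies
\[
 \Ecal(\hat f^{\pcr}_\Theta)\le5\inf_{c\in\R,\ h\in\Hcal}\Big\{\|c+h-f^*\|^2_{L^2}+\Big(\frac\gamma n+\frac Bm\Big)\|h\|^2_\Hcal\Big\}
 +\frac{3\sigma^2}{n}\Big(1+\mathcal N\Big(\frac\gamma n\Big)\Big).
\]
\end{corollary}

If $f^*\in\R+\Hcal$, then $\gamma=B\sqrt n$ and $m=\lceil\sqrt n\rceil$ give an error of order $n^{-1/2}$. No eigengap, zero mean or logarithmic oversampling is required.

\section{Worst-case analysis}\label{sec:worst}

We now examine each feature of Theorem \ref{thm:main}. With $a=0$, define
\[
 \mathcal W(B/\gamma)=\limsup_{n\to\infty}\ \sup\ \frac{\inf_\theta\Ecal(\hat f^{\pcr}_\theta)}{\Ecal(\hat f^{\krr}_\gamma)} .
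\]
The supremum is over kernels bounded by $B$, landmarks and distributions for which the denominator is positive. By scaling it depends on $B$ and $\gamma$ only through their ratio.

\begin{theorem}[Worst ratio]\label{thm:worst}
For every $x>0$
\[
 \max\{2,\ x^2/24\}\le\mathcal W(x)\le C(1+x)^2,
\]
and $\mathcal W(x)\to2$ as $x\to0$.
\end{theorem}

So PCR is within a constant factor of ridge regression on all distributions exactly when $\gamma$ is at least of order $B$. The lower bounds already hold for well-specified linear models with heteroscedastic noise.

The threshold cannot be prescribed as a function of $\gamma$ and $B$. In particular the rule $\theta=\gamma$ of \cite{DFKU} fails for random design, however large the fixed ratio $\gamma/B$ is.

\begin{proposition}\label{prop:fixed}
Let $B,\gamma,\theta>0$ and $m\ge3$. For all large $n$ there is a noiseless linear model in $\R^m$ with $\|X\|^2\le B$ such that
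\[
 \Ecal(\hat f^{\pcr}_\theta)>\frac{B\log(m-1)}{2\gamma}\ \Ecal(\hat f^{\krr}_\gamma).
\]
\end{proposition}

Nor can $\Ecal_a$ be replaced by $\Ecal$ in general. The Nyström features of a landmark are distributed differently from those of a new point, and this is enough to break the comparison.

\begin{proposition}\label{prop:reuse}
Let $B,\gamma,R>0$. Consider the estimators without intercept and with landmarks $X_1,\dots,X_m$, where $m=\lfloor\sqrt n\rfloor$. For all large $n$ there are a kernel bounded by $B$ and a noiseless distribution such that $\inf_\theta\Ecal(\hat f^{\pcr}_\theta)>R\,\Ecal(\hat f^{\krr}_\gamma)$.
\end{proposition}

Keeping the landmarks out of the regression avoids this problem.

\section{Application: Early stopping}\label{sec:appl}

Gradient flow is also an integral of complex ridge regressions, along a contour that stays away from the positive axis. The simpler half of our argument therefore extends the constant of \cite{AKT} to the error at a new point, for each individual regression function. Put
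\[
 c_0=\sup_{s>0}\ (1-e^{-s})^2(1+1/s)^2<1.69,\qquad \kappa=\frac1{n-a-1}+\frac{4B}\gamma .
\]

\begin{theorem}[Early stopping]\label{thm:gf}
If $n-a\ge2$ and $\kappa\le1/4$, then for every kernel, distribution and landmark rule as in Section \ref{sec:back}
\[
 \Ecal(\hat f^{\gf}_{1/\gamma})\le(c_0+C\sqrt\kappa)\,\Ecal_a(\hat f^{\krr}_\gamma).
\]
\end{theorem}

Proposition \ref{prop:prelude} suggests that PCR should in turn be within a constant factor of gradient flow. This is false, even when the stopping time is small compared with $1/B$.

\begin{proposition}\label{prop:gf}
For every $R\ge1$ and all large $n$ there is a linear model in $\R^4$ with $\|X\|^2\le1/R$ and heteroscedastic noise such that $\inf_\theta\Ecal(\hat f^{\pcr}_\theta)>R\,\Ecal(\hat f^{\gf}_1)$.
\end{proposition}

The example uses the fact that $se^{-s}$ takes the same value at two points, so that two contributions to the bias cancel outside the sample. For ridge regression the function $s\psi(s)$ is increasing, and this cancellation cannot occur.

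\section{Conclusion}\label{sec:conc}

With independent landmarks and a ridge parameter that is large relative to the kernel bound, Nyström kernel PCR loses at most a factor close to $2$ against Nyström KRR on every distribution. The constant cannot be lowered and the restriction on the ridge parameter cannot be removed. The result is the same with and without centring.

We have not optimized $L$, and the value from the proof is large. The nearly unregularized setting of the experiment in \cite{Hal} lies outside Theorem \ref{thm:main}, and by Theorem \ref{thm:worst} a comparison there needs assumptions on the distribution. It would be useful to find the weakest such assumptions, and to characterize the filters that can take the place of ridge regression in Theorem \ref{thm:main}.

\appendix

\section{Proofs}

We first reduce the comparisons to noiseless problems and prove five lemmas about these. The upper bounds follow, and the examples come last.

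\subsection*{Reduction}
Divide the kernel by $\gamma$, so that the ridge parameter is $1$, and condition on the landmarks and $X_1,\dots,X_a$. The estimators \eqref{eq:est} are linear in the responses, and the noise variables are independent and centred given the inputs. The mean squared error is therefore a sum of the errors of the following problems.
\begin{itemize}
\item The \emph{signal problem}: each input $x$ has the response $f^*(x)$.
\item For each $j\le n$, with weight $\sigma^2(X_j)$, a \emph{unit problem}: observation $j$ has response $1$, and all others, including the test point, have response $0$. Here we also condition on $X_j$ and call this observation \emph{marked}.
\end{itemize}
Each problem has a set $A$ of fixed unmarked observations, $N\ge n-a-1$ i.i.d.\ observations, and at most one marked observation. Relabel the random observations as $4,\dots,N+3$, and let $1,2,3$ be further independent copies. Put
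\[
 I_0=A\cup\{4,\dots,N+3\},\qquad I_j=I_0\cup\{1,\dots,j\}.
\]
Given a filter, fit the estimator to $I_j$ and the marked observation. Let $r^j$ be the vector of its residuals on $I_j$, extended by zero to $I_3$. The marked residual is not part of $r^j$. Let $\rho$ be the residual at observation $1$ of the fit to $I_0$, and let $\hat\rho=r^1_1$. Thus $\rho$ is the test residual, and $\hat\rho$ is what remains of it once the test point has joined the sample. By exchangeability
\begin{equation}\label{eq:exch}
 N\,\E|\hat\rho|^2\le\E\|r^1\|^2 .
\end{equation}
Subscripts indicate the filter, and quantities without one refer to $\psi_z$. Define
\[
 \Rcal=N\,\E\rho_{\krr}^2+\E\sum_{i\in A}(r^0_{\krr,i})^2 .
\]
To prove $\Ecal(\hat f_\psi)\le c\,\Ecal_a(\hat f^{\krr}_1)$, it suffices to show in each problem that
\begin{equation}\label{eq:goal}
 N\,\E\rho_\psi^2\le c\,\Rcal .
\end{equation}
Indeed, divide by $N$, sum with the weights above and remove the conditioning. The ridge error at each of the first $a$ inputs splits in the same way, and we have only omitted the nonnegative term due to its own noise.

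With an intercept, represent an input $x$ by $u=(1,\tphi(x))\in\R\oplus\Hcal_S$ and let $J$ be the projection onto $\Hcal_S$. Without one, take $u=\tphi(x)$ and $J=I$. Let $w$ represent the marked input, with $w=0$ in the signal problem. Write $y_i$ for the responses and
\[
 S_j=\sum_{i\in I_j}u_i\otimes u_i,\qquad G_j=(S_j+J)^{-1},\qquad G=G_0,\qquad p_j=\sum_{i\in I_j}r^j_iu_i .
\]
Eliminating the intercept shows that the fit $f$ with filter $\psi_z$ solves
\begin{equation}\label{eq:normal}
 (S_j+w\otimes w-zJ)f=\sum_{i\in I_j}y_iu_i+w .
\end{equation}
It also gives $\langle u,G_ju\rangle\le1/|I_j|+\|\tphi(x)-\bar\phi\|^2$, where $\bar\phi$ is the mean over $I_j$. Hence, with or without intercept, every input satisfies
\begin{equation}\label{eq:lev}
 \langle u,G_ju\rangle\le\kappa,
\end{equation}
with $\kappa$ as in Section \ref{sec:appl}. We assume $\kappa\le1/4$ and note that $1/N\le\kappa$. Since $G_j^{1/2}S_jG_j^{1/2}\preceq I$,
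\begin{equation}\label{eq:contr}
 \Big\|G_j^{1/2}\sum_{i\in I_j}c_iu_i\Big\|\le\|c\|\qquad\text{for every vector }c .
\end{equation}
Finally let $\xi=\sup_{s\ge0}(1+s)/|s-z|$. Then $\xi\ge1$ and
\begin{equation}\label{eq:sector}
 \alpha+\beta\le\xi\,|\alpha-z\beta|\qquad\text{for all }\alpha,\beta\ge0 .
\end{equation}

\begin{lemma}[Adding observations]\label{lem:add}
Let $0\le j<l\le3$. For $j<i\le l$ let $\rho_i$ be the residual at $i$ of the fit to $I_j$. With sums over these $i$,
\begin{align}
 \|r^l-r^j\|^2&\le\xi\sum_i|r^l_i|\,|\rho_i|,\label{eq:ward}\\
 \|r^l-r^j\|^2&\le2\xi^2\sum_i|r^l_i|^2,\label{eq:block}\\
 |\rho-\hat\rho|&\le\kappa\xi\,|\hat\rho| .\label{eq:loo}
\end{align}
Inequality \eqref{eq:ward} needs no bound on $\kappa$.
\end{lemma}

\begin{proof}
Let $d$ be the fit to $I_l$ minus the fit to $I_j$. Subtracting the equations \eqref{eq:normal} gives $(S_j+w\otimes w-zJ)d=\sum_ir^l_iu_i$, and we have $\langle u_i,d\rangle=\rho_i-r^l_i$. Put $\alpha=\langle d,(S_j+w\otimes w)d\rangle$, $\beta=\langle d,Jd\rangle$ and $q=\sum_i|r^l_i|^2$. Then $\|r^l-r^j\|^2\le\alpha+q$ and
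\[
 \alpha-z\beta=\sum_ir^l_i\,\overline{\langle u_i,d\rangle}=\sum_ir^l_i\,\overline{\rho_i}-q .
\]
Applying \eqref{eq:sector} to $\alpha+q$ and $\beta$ gives \eqref{eq:ward}.

By \eqref{eq:lev}, $|\langle u_i,d\rangle|^2\le\kappa(\alpha+\beta)$. The first equality above and \eqref{eq:sector} then give $(\alpha+\beta)^{1/2}\le\xi\sqrt\kappa\sum_i|r^l_i|$. Thus $\alpha\le3\kappa\xi^2q$, which proves \eqref{eq:block}. The case $j=0$, $l=1$ gives \eqref{eq:loo}.
\end{proof}

Let $T=N\,\E[u_1\otimes u_1]$ and $\ell=\langle u_1,GTGu_1\rangle$. The weight $\ell$ is large when the test point lies along a direction that the sample has missed.

\begin{lemma}[Refitting the residuals]\label{lem:refit}
For every $\Lambda>0$
\[
 N\,\E|\langle u_1,Gp_0\rangle|^2\le C\Big(\Lambda\,\E\|r^0\|^2+\E\|r^1\|^2+\frac N\Lambda\,\E\big[\ell\,\|r^1-r^0\|^2\big]\Big).
\]
\end{lemma}

\begin{proof}
Let $W=G^{1/2}TG^{1/2}$ and $F_j=(G_j^{-1}+T/\Lambda)^{-1}\preceq G_j$. Then
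\[
 F_0=G^{1/2}\Lambda(W+\Lambda)^{-1}G^{1/2},\qquad G-F_0=G^{1/2}W(W+\Lambda)^{-1}G^{1/2},
\]
and we split
\[
 \langle u_1,Gp_0\rangle=\langle u_1,F_0p_0\rangle+\langle u_1,(G-F_0)p_1\rangle-\langle u_1,(G-F_0)(p_1-p_0)\rangle .
\]
In the first term $u_1$ is independent of $F_0p_0$. Since $x\Lambda^2/(x+\Lambda)^2\le\Lambda/4$, inequality \eqref{eq:contr} gives
\[
 N\,\E|\langle u_1,F_0p_0\rangle|^2=\E\|W^{1/2}\Lambda(W+\Lambda)^{-1}G^{1/2}p_0\|^2\le\tfrac14\Lambda\,\E\|r^0\|^2 .
\]
For the second term, the Sherman--Morrison formula gives $F_0u_1=(1+\langle u_1,F_0u_1\rangle)F_1u_1$. By exchangeability, $S_1\preceq F_1^{-1}$ and \eqref{eq:contr},
\[
 N\,\E|\langle u_1,F_0p_1\rangle|^2\le(1+\kappa)^2\,\E\langle p_1,F_1S_1F_1p_1\rangle\le(1+\kappa)^2\,\E\|r^1\|^2 .
\]
The same holds with $G$ and $G_1$ in place of $F_0$ and $F_1$.

For the third term we use $x^2/(x+\Lambda)^2\le x/(4\Lambda)$ and $G\preceq(1+\kappa)G_1$. Its squared modulus is at most
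\[
 \|W(W+\Lambda)^{-1}G^{1/2}u_1\|^2\,\|G^{1/2}(p_1-p_0)\|^2\le\frac{\ell}{4\Lambda}(1+\kappa)\|r^1-r^0\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Leaving out three observations]\label{lem:three}
$N\,\E\big[\ell^2\|r^1-r^0\|^2\big]\le C\xi^2\,\E\|r^3\|^2$.
\end{lemma}

\begin{proof}
Let $M=(\langle u_i,Gu_j\rangle)_{i,j\le3}$. Conditionally on the observations in $I_1$, the variables $NM_{12}^2$ and $NM_{13}^2$ are independent with mean $\ell$. Comparing both $r^0$ and $r^1$ with $r^3$ through \eqref{eq:block}, we obtain
\begin{equation}\label{eq:star}
 N\,\E\big[\ell^2\|r^1-r^0\|^2\big]\le8\xi^2N^3\,\E\Big[M_{12}^2M_{13}^2\sum_{i=1}^3|r^3_i|^2\Big].
\end{equation}
Let $H=(\langle u_i,G_3u_j\rangle)_{i,j\in I_3}$. As $0\preceq H\preceq I$, we have $\sum_jH_{ij}^2\le1$ for every $i$. By the Woodbury formula, $I+M$ is the inverse of the block of $I-H$ indexed by $\{1,2,3\}$. Hadamard's inequality gives $\det(I+M)\le(1+\kappa)^3\le2$. By Cramer's rule,
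\[
 |M_{12}|\le2(|H_{12}|+|H_{13}H_{23}|),\qquad |M_{13}|\le2(|H_{13}|+|H_{12}H_{23}|).
\]
Since the entries of $H$ are at most $1$ in modulus, $M_{12}^2M_{13}^2\le C\tau_{123}$, where
\[
 \tau_{ijl}=H_{ij}^2H_{il}^2+H_{ij}^2H_{jl}^2+H_{il}^2H_{jl}^2 .
\]
This is symmetric in its indices, and $\sum_{j,l}\tau_{ijl}\le3$ for every $i$. There are at least $N^3$ ordered triples of distinct random observations in $I_3$. By exchangeability,
\[
 N^3\,\E\Big[\tau_{123}\sum_{i=1}^3|r^3_i|^2\Big]\le3\,\E\sum_{i,j,l\in I_3}\tau_{ijl}\,|r^3_i|^2\le9\,\E\|r^3\|^2 .
\]
Inserting this in \eqref{eq:star} finishes the proof.
\end{proof}

Let $f$ be the fit to $I_0$ and $r_*=1-\langle w,f\rangle$. This is the marked residual in a unit problem and equals $1$ in the signal problem. Put
\[
 Q(z)=N\,\E|r_*\rho_{\krr}|^2+\E\|r^0\|^2+\E\|r^1\|^2+\E\|r^3\|^2 .
\]

\begin{lemma}[Test error of complex ridge regression]\label{lem:key}
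If $\eta\le1$ and $|z|\ge\eta$, then $N\,\E|\rho|^2\le C_\eta\,\xi^{6/7}Q(z)$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:normal} says that $-zJf=p_0+r_*w$. Applying $G$ to $\sum_{I_0}y_iu_i=p_0+(G^{-1}-J)f$ therefore gives
\[
 f=G\sum_{i\in I_0}y_iu_i-(1+z^{-1})Gp_0-z^{-1}r_*Gw .
\]
In the signal problem the first term is the ridge fit and the last term vanishes. In a unit problem the first term vanishes and $Gw$ is $1+\langle w,Gw\rangle$ times the ridge fit. In both cases
\begin{equation}\label{eq:split}
 |\rho|\le C_\eta\big(|r_*\rho_{\krr}|+|\langle u_1,Gp_0\rangle|\big).
\end{equation}
Write $V=N\,\E|\rho|^2$, which is finite by \eqref{eq:loo} and the boundedness of $\psi_z$. By \eqref{eq:ward}, \eqref{eq:exch} and the Cauchy--Schwarz inequality, $N\,\E\|r^1-r^0\|^2\le\xi\sqrt{QV}$. Another application of Cauchy--Schwarz, with Lemma \ref{lem:three}, yields
\[
 N\,\E\big[\ell\,\|r^1-r^0\|^2\big]\le C\,\xi^{3/2}Q^{3/4}V^{1/4}.
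\]
Take $\Lambda=\xi^{6/7}\ge1$, so that $\xi^{3/2}/\Lambda=\Lambda^{3/4}$. Lemma \ref{lem:refit} and \eqref{eq:split} give
\[
 V\le C_\eta\big(\Lambda Q+(\Lambda Q)^{3/4}V^{1/4}\big).
\]
By Young's inequality, $V\le C_\eta\Lambda Q$.
\end{proof}

\begin{lemma}[Training error of ridge regression]\label{lem:train}
We have $|\hat\rho_{\krr}|\le|\rho_{\krr}|$ and $\E\|r^1_{\krr}\|^2\le(1+2\sqrt\kappa)^2\Rcal$. Moreover $\E\|r^j_{\krr}\|^2\le C\Rcal$ for $0\le j\le3$.
\end{lemma}

\begin{proof}
Here $z=-1$ and $\xi=1$. Since $\sum_{i=1}^l(r^l_i)^2\le\|r^l-r^0\|^2$, inequality \eqref{eq:ward} gives
\[
 \sum_{i=1}^l(r^l_i)^2\le\|r^l-r^0\|^2\le\sum_{i=1}^l\rho_i^2 .
\]
This proves the first claim. Write $\Rcal=Nb^2+c^2$ with $b^2=\E\rho^2$. The $N+1$ random observations contribute at most $(N+1)b^2$ to $\E\|r^1\|^2$, and those in $A$ contribute at most $(c+b)^2$. Hence $(\E\|r^1\|^2)^{1/2}\le\sqrt\Rcal+\sqrt2\,b$, and $b^2\le\kappa\Rcal$. The last claim follows from the display and the triangle inequality.
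\end{proof}

\subsection*{Spectral form of the training residuals}
Fix $j$, and diagonalize the centred kernel matrix of $I_j$ together with the marked observation. Assign the eigenvalue $s=\infty$ to the constant vector and set $\psi(\infty)=0$. Without intercept, use the uncentred matrix and make no such assignment. Let $\mu$ be the spectral measure of the response vector. The full residual vector is obtained by multiplying each spectral coordinate by $\psi(s)$. In the signal problem this gives
\begin{equation}\label{eq:sig}
 \|r^j_\psi\|^2=\int|\psi|^2d\mu .
\end{equation}
In a unit problem $\mu$ is a probability measure and the marked residual is $\int\psi\,d\mu$. Removing that coordinate leaves
\begin{equation}\label{eq:unit}
 \|r^j_\psi\|^2=\int|\psi|^2d\mu-\Big|\int\psi\,d\mu\Big|^2=\min_c\int|\psi-c|^2d\mu .
\end{equation}
For the ridge filter $\psi_{-1}(s)=1/(1+s)$, the minimizing $c$ is the marked residual. By Sherman--Morrison it equals $\psi_{-1}(s_*)$, where $s_*=\langle w,G_jw\rangle\le\kappa$.

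Put $b_z(s)=|z|(1+s)/|s-z|$. Direct calculation gives
\begin{equation}\label{eq:ratio}
 |\psi_z(s)|=b_z(s)\psi_{-1}(s),\qquad
 |\psi_z(s)-\psi_z(s_*)|=b_z(s)\frac{1+s_*}{|s_*-z|}\,|\psi_{-1}(s)-\psi_{-1}(s_*)| .
\end{equation}
For $z=\theta e^{i\varphi}$ we will also use
\begin{equation}\label{eq:angle}
 |s-z|\ge\max\{|s-\theta|,\ (s+\theta)\sin(|\varphi|/2)\}.
\end{equation}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:circle}}]
The filter $\psi_z$ has $g(s)=1/(s-z)$. Its mean over $|z|=\theta$ is $1/s$ if $s>\theta$ and $0$ if $s<\theta$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:prelude}}]
A spectral coordinate with signal $c$ and eigenvalue $s$ contributes $c^2\psi(s)^2+\sigma^2(1-\psi(s))^2$ to the error of $\hat f_\psi$. It contributes $c^2\p(\Theta\ge s)+\sigma^2\p(\Theta<s)$ to the error of PCR. Now use $\psi^2+(1-\psi)^2\ge1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
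Suppose $\kappa\le\eta^2$. We prove \eqref{eq:goal}, with the expectation now including $\Theta$.

\emph{The training residual.} The law with tail function $1/(1+s^2)$ gives mass at least $1-2\eta^2$ to $[\eta,1/\eta]$. Since $(1+s)^2\le2(1+s^2)$,
\[
 \p(\Theta\ge s)\le\frac{2\,\psi_{-1}(s)^2}{1-2\eta^2},\qquad
 \p(\Theta<s)\le\frac{2}{1-2\eta^2}\Big(\frac s{1+s}\Big)^2\mathbf 1\{s\ge\eta\}.
\]
For $s\ge\eta$ we also have
\[
 \psi_{-1}(s_*)-\psi_{-1}(s)=\frac{s-s_*}{(1+s)(1+s_*)}\ge\frac{1-\eta}{1+\eta^2}\cdot\frac s{1+s}.
\]
Use \eqref{eq:sig} in the signal problem, and \eqref{eq:unit} with $c=1$ in a unit problem. In both cases $\E_\Theta\|r^1_{\pcr}\|^2\le(2+C\eta)\|r^1_{\krr}\|^2$. By \eqref{eq:exch} and Lemma \ref{lem:train},
\begin{equation}\label{eq:in}
 N\,\E\hat\rho_{\pcr}^2\le(2+C\eta)\Rcal .
\end{equation}

\emph{Averaging along a ray.} Fix $\varphi\ne0$, and put $z=\Theta e^{i\varphi}$ and $\omega=1/\sin(|\varphi|/2)$. By \eqref{eq:angle}, $\xi\le\omega/\eta$. We claim that
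\begin{equation}\label{eq:ray}
 \E_\Theta\,b_z(s)^2\le C_\eta\,\omega\qquad\text{for all }s\in[0,\infty].
\end{equation}
If $s\ge2/\eta$, then $|s-z|\ge s/2$ and $b_z(s)\le4/\eta$. Otherwise
\[
 b_z(s)^2\le\frac{C_\eta}{\max\{(s-\Theta)^2,\ \eta^2/\omega^2\}},
\]
and the claim follows because $\Theta$ has density at most $C$.

Since $|s_*-z|\ge\eta/2$, equations \eqref{eq:sig}--\eqref{eq:ratio} and \eqref{eq:ray} give, for every sample,
\[
 \E_\Theta\|r^j\|^2\le C_\eta\,\omega\,\|r^j_{\krr}\|^2,\qquad \E_\Theta|r_*|^2\le C_\eta\,\omega .
\]
Lemma \ref{lem:train} now yields $\E_\Theta Q(z)\le C_\eta\,\omega\,\Rcal$.

\emph{The test residual.} For each $z$, inequalities \eqref{eq:loo} and \eqref{eq:exch} give $N\,\E|\rho-\hat\rho|^2\le\kappa^2\xi^2Q(z)$. Lemma \ref{lem:key} and \eqref{eq:exch} give the alternative bound $C_\eta\xi^{6/7}Q(z)$. Averaging over $\Theta$,
\[
 \big(N\,\E|\rho-\hat\rho|^2\big)^{1/2}\le C_\eta\min\{\kappa\,\omega^{3/2},\ \omega^{13/14}\}\sqrt\Rcal .
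\]
Almost surely $\Theta$ is not an eigenvalue for either sample, so Proposition \ref{prop:circle} applies to both $\rho_{\pcr}$ and $\hat\rho_{\pcr}$. By Minkowski's integral inequality and $\omega\le\pi/|\varphi|$,
\[
 \big(N\,\E|\rho_{\pcr}-\hat\rho_{\pcr}|^2\big)^{1/2}
 \le C_\eta\sqrt\Rcal\,\Big(\int_0^{\kappa^{7/4}}\varphi^{-13/14}d\varphi+\kappa\int_{\kappa^{7/4}}^\pi\varphi^{-3/2}d\varphi\Big)
 \le C_\eta\,\kappa^{1/8}\sqrt\Rcal .
\]
Together with \eqref{eq:in}, this proves \eqref{eq:goal} with $c=(\sqrt{2+C\eta}+C_\eta\kappa^{1/8})^2$. Take $\eta$ to be a small multiple of $\varepsilon$. Since $\kappa\le6/L$, a choice $L\le C\varepsilon^{-C}$ then gives $\kappa\le\eta^2$ and $c\le2+\varepsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:oracle}}]
We bound the ridge error as in \cite{MR}, using $\kappa\le1/16$. In the signal problem $|\rho_{\krr}|\le(1+\kappa)|\hat\rho_{\krr}|$. The residual sum of squares on $n+1$ points is at most the penalized objective of any competitor. In the original scale, the signal error is therefore at most
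\[
 (1+\kappa)^2\inf_{c\in\R,\ h\in\Hcal_S}\big\{\|c+h-f^*\|_{L^2}^2+(\gamma/n)\|h\|^2_\Hcal\big\}.
\]
Given $h\in\Hcal$, let $h_m\in\Hcal_S$ be the full kernel ridge fit to the values of $h$ at the landmarks, with parameter $B$ and no intercept. Then $\|h_m\|_\Hcal\le\|h\|_\Hcal$. By Sherman--Morrison, its test residual is at most twice the residual after the test point is added. The residual sum of squares on those $m+1$ points is at most
\[
 \|h\|^2_\Hcal\ \sup_{s\ge0}\frac{sB^2}{(s+B)^2}=\frac B4\|h\|_\Hcal^2 .
\]
Hence $\E\|h_m-h\|^2_{L^2}\le B\|h\|^2_\Hcal/m$. Using $h_m$ as a competitor, the signal error is at most $2(1+\kappa)^2$ times the infimum in the statement.

The noise contributes at most
\[
 \sigma^2\,\E\langle u_1,Gu_1\rangle\le(1+\kappa)\,\sigma^2\,\frac{\E\,\mathrm{Tr}(G_1S_1)}{n+1}.
\]
In the original scale the trace equals $1+\mathrm{Tr}\,\Sigma_{n+1}(\Sigma_{n+1}+\gamma)^{-1}$, which is concave in $\Sigma_{n+1}$. The expectation of $\Sigma_{n+1}$ is $n$ times a compression of the centred covariance operator. So the expected trace is at most $1+\mathcal N(\gamma/n)$. Multiplying both bounds by $11/5$ gives the result.
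\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gf}}]
Let $\Gamma$ be the positively oriented boundary of $\{|z|\le1\}\cup\{|\arg z|\le\pi/4\}$. By Cauchy's formula,
\[
 e^{-s}=\int_\Gamma\psi_z(s)\,\frac{e^{-z}\,dz}{2\pi iz},\qquad s\ge0 .
\]
The case $s=0$ shows that the weights integrate to $1$, so the same representation holds for the estimators and their residuals. On $\Gamma$ we have $\xi\le3$ and $b_z\le3|z|$ by \eqref{eq:angle}, and $|s_*-z|\ge3/4$. Inequality \eqref{eq:loo}, equations \eqref{eq:sig}--\eqref{eq:ratio} and Lemma \ref{lem:train} give $N\,\E|\rho-\hat\rho|^2\le C\kappa^2|z|^2\Rcal$. Integrating along $\Gamma$, we get $N\,\E|\rho_{\gf}-\hat\rho_{\gf}|^2\le C\kappa^2\Rcal$.

It remains to compare the training residuals. In the signal problem we use $e^{-s}\le\psi_{-1}(s)$. In a unit problem write $e^{-s}=h(v)$, where $v=\psi_{-1}(s)$ and $h(v)=e^{1-1/v}$. This function has a bounded second derivative on $[0,1]$, and $v_*=\psi_{-1}(s_*)\ge1-\kappa$. Hence
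\[
 \Big|\frac{h(v)-h(v_*)}{v-v_*}\Big|\le\frac{1-h(v)}{1-v}+C\kappa\le\sqrt{c_0}+C\kappa .
\]
By \eqref{eq:sig} and \eqref{eq:unit}, $\|r^1_{\gf}\|\le(\sqrt{c_0}+C\kappa)\|r^1_{\krr}\|$ in every problem. Now \eqref{eq:exch} and Lemma \ref{lem:train} prove \eqref{eq:goal} with $c=c_0+C\sqrt\kappa$.
\end{proof}

\subsection*{A family of examples}
Take the linear kernel on the ball $\|x\|^2\le B$ in $\R^m$, with fixed landmarks that span $\R^m$. An example consists of a vector $\beta$, finitely many \emph{frequent} vectors $v$, and finitely many \emph{rare} vectors $w$ in the ball, with rates $\nu_w$. Each vector has a noise variance $\sigma_v^2$ or $\sigma_w^2$, which is zero unless specified.

For large $n$, let $X=\pm n^{-1/4}v$ with probability $n^{-1/2}$ for each $v$, let $X=\pm w$ with probability $\nu_w/n$ for each $w$, and let $X=0$ otherwise. The signs are uniform. Let $Y$ be $\langle\beta,X\rangle$ plus centred Gaussian noise of the corresponding variance, with no noise at the origin.

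Let $N_w$ be independent Poisson variables with means $\nu_w$. Define
\[
 \Sigma=\sum_vv\otimes v+\sum_wN_w\,w\otimes w,\qquad T=\E\Sigma=n\,\E[X\otimes X].
\]
Given the counts, let $\zeta$ be centred Gaussian with covariance $\sum_v\sigma_v^2\,v\otimes v+\sum_w\sigma_w^2N_w\,w\otimes w$.

\begin{lemma}[Limit of the examples]\label{lem:limit}
For ridge regression and gradient flow, $n\Ecal\to\E\langle\Delta,T\Delta\rangle$, where $\Delta=g(\Sigma)\zeta-\psi(\Sigma)\beta$.

For PCR with thresholds $\theta_n\to\theta\in[0,\infty]$, we have $n\Ecal\ge\E\langle\Delta_n,T\Delta_n\rangle$, where $\Delta_n$ is the error in the slope. There is a coupling in which, almost surely, the component of $\Delta_n$ in an eigenspace of $\Sigma$ with eigenvalue $s$ converges to that of $-\beta$ if $s<\theta$ or $s=0$, and to that of $\zeta/s$ if $s>\theta$. If $s=\theta>0$ is simple, these two values are the only possible limit points.
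\end{lemma}

\begin{proof}
Let $\epsilon_i$ be the noise variables. We have $\Delta_n=g(\Sigma_n)\zeta_n-\psi(\Sigma_n)\beta$ with $\zeta_n=\sum_i\epsilon_i(X_i-\bar X)$. As $\E X=0$,
\[
 n\Ecal=\E\langle\Delta_n,T\Delta_n\rangle+n\,\E(\bar\epsilon-\langle\Delta_n,\bar X\rangle)^2 .
\]
Without intercept, the means and the last term are absent. The variables $n\bar X$ and $\zeta_n$ have bounded moments of every order, and $n\E\bar\epsilon^2\to0$. So centring has no effect in the limit. By the law of large numbers and the Poisson limit theorem, $(\Sigma_n,\zeta_n)$ and the counts of rare vectors converge jointly in distribution to $(\Sigma,\zeta)$ and $(N_w)$. For bounded continuous $g$ and $\psi$, the first claim follows by uniform integrability.

For the second claim, use Skorokhod's theorem to make the convergence almost sure. The range of $\Sigma_n$ is then eventually contained in that of $\Sigma$, and hence equal to it. So the positive eigenvalues of $\Sigma_n$ stay away from zero. The claim follows from the convergence of the spectral projections around each eigenvalue of $\Sigma$.
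\end{proof}

To bound $\inf_\theta\Ecal(\hat f^{\pcr}_\theta)$ from below, we take a convergent subsequence of nearly optimal thresholds and apply Lemma \ref{lem:limit} and Fatou's lemma. In the examples of this family, ``error'' refers to $n\Ecal$ as $n\to\infty$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:worst}}]
\emph{Upper bound.} Take $L$ from Theorem \ref{thm:main} with $\varepsilon=1/2$, and let $\gamma'=\max\{\gamma,LB\}$. The filter $\gamma'/(s+\gamma')$ is a $(\gamma'/\gamma)$-Lipschitz function of $\gamma/(s+\gamma)$ that vanishes at zero. By \eqref{eq:sig} and \eqref{eq:unit}, the two ridge residuals satisfy $\|r^1_{\gamma'}\|\le(\gamma'/\gamma)\|r^1_\gamma\|$. When $a=0$ all the coordinates in $I_1$ are exchangeable, so \eqref{eq:loo} and \eqref{eq:ward} give
\[
 \E\rho_{\gamma'}^2\le2\,\E\hat\rho_{\gamma'}^2\le2(\gamma'/\gamma)^2\,\E\hat\rho_\gamma^2\le2(\gamma'/\gamma)^2\,\E\rho_\gamma^2 .
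\]
Summing over the problems and applying Theorem \ref{thm:main} at $\gamma'$ gives $\mathcal W(x)\le C(1+x)^2$. That theorem also gives $\limsup_{x\to0}\mathcal W(x)\le2$.

\emph{The bound $\mathcal W\ge2$.} From now on $\gamma=1$. In one dimension take a single frequent vector $v=1$, with $\sigma_v=\beta=1$. The ridge error is $1/4+1/4$. Given the inputs, PCR either drops the component, with error $1$, or keeps it, with conditional error tending to $1$.

\emph{The bound $\mathcal W(B)\ge B^2/24$.} We may assume $B\ge4$. Put $\delta=B^{-3}$, let $\nu>0$, and use the following mutually orthogonal blocks.
\begin{enumerate}
\item A frequent vector $v$ with $\|v\|^2=B/2$. We take $\beta=v/\|v\|^2$.
\item A frequent vector with squared norm $1/B$ and noise variance $1$.
\item For each $s\in\delta\mathbb Z\cap[1/(2B),B]$, a frequent vector $v$ and a rare vector $w$ with Gram matrix $K=\left(\begin{smallmatrix}s&\delta\\ \delta&s\end{smallmatrix}\right)$, rate $\nu_w=\nu$ and $\sigma^2_w=1/\nu$.
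\end{enumerate}
The ridge errors in the first two blocks are at most $4B^{-2}$ and $B^{-2}$. In a block of the third kind with $N_w=1$, the fitted value at $v$ is the noise at $w$ multiplied by
\[
 -\psi(K)_{12}=\tfrac12\big(\psi(s-\delta)-\psi(s+\delta)\big).
\]
For ridge regression this is at most $\delta$. The event $N_w\ge2$ and the error at $w$ itself contribute $O(\nu)$ as $\nu\to0$. There are at most $B/\delta$ such blocks, so the total ridge error is at most $6B^{-2}+O(\nu)$.

PCR has error at least $1$ in the first block if $\theta>B/2$, and in the second block if $\theta<1/B$. Every other $\theta$ lies in one of the intervals $(s-\delta,s+\delta)$. There the multiplier is $1/2$, and the error is at least $e^{-\nu}/4$. Let $\nu\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:fixed}}]
Let $e_0,\dots,e_{m-1}$ be an orthonormal basis and $\beta=e_0$. Take the rare vectors $\sqrt B\,e_j$ for $j\ge1$, each with rate $\log(m-1)$. For small $\delta>0$, choose frequent vectors with
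\[
 \sum_vv\otimes v=(\theta+\delta/2)I+\delta\sum_{j\ge1}(e_0\otimes e_j+e_j\otimes e_0).
\]
As $\delta\to0$, the ridge error tends to $\theta\gamma^2/(\theta+\gamma)^2\le\gamma/4$.

With probability at least $1-1/e$, the number $h$ of zero counts is positive. Let $u$ be the normalized sum of the corresponding vectors $e_j$. By first-order perturbation theory, for small $\delta$ the operator $\Sigma$ has one eigenvalue $\theta+\delta(1/2-\sqrt h)+O(\delta^2)<\theta$, and all others exceed $\theta$. The eigenvector of the former tends to $(e_0-u)/\sqrt2$. So the slope error of PCR tends to $(u-e_0)/2$. By Fatou's lemma its error is in the limit at least $(1-1/e)B\log(m-1)/4$. Since $1-1/e>1/2$, a sufficiently small $\delta$ proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:gf}}]
Fix a small $\epsilon>0$. Let $s_1=\epsilon$, and let $s_2>1$ solve $s_2e^{-s_2}=s_1e^{-s_1}$. Choose $v,w_0\in\R^2$ whose Gram matrix $K$ has eigenvalues $s_1,s_2$ and $K_{22}=\|w_0\|^2=2\epsilon$. Then $K_{12}^2=\epsilon(s_2-2\epsilon)>0$.

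Let $\beta$ and $e$ be orthonormal vectors perpendicular to this plane. For large $\Lambda$, take the frequent vectors $v$, $\sqrt\Lambda\,\beta$ and $\sqrt{2\epsilon}\,e$, the last with a noise variance $\sigma^2$ to be chosen. Take one rare vector $w=w_0+\sqrt\epsilon\,\beta$ with rate $\nu=\Lambda^{-4}$. We may use $B=3\epsilon$.

Let $\Sigma'=v\otimes v+w_0\otimes w_0$. On the event $N_w=1$, two eigenpairs $(s,q)$ of $\Sigma$ converge to those of $\Sigma'$ as $\Lambda\to\infty$. Their eigenvalue equation gives
\[
 \langle\beta,q\rangle=-\frac{\sqrt\epsilon\,\langle w_0,q\rangle}{\Lambda+\epsilon-s}.
\]
If $\psi$ is zero or exponentially small at the largest eigenvalue, the signal error on this event is therefore
\[
 \epsilon\Lambda^{-2}\big(\langle v,\psi(\Sigma')w_0\rangle^2+o(1)\big),\qquad
 \langle v,\psi(\Sigma')w_0\rangle=K_{12}\,\frac{s_2\psi(s_2)-s_1\psi(s_1)}{s_2-s_1}.
\]
For gradient flow the last expression vanishes. The event $N_w=0$ contributes an exponentially small amount, and $N_w\ge2$ contributes $O(\nu^2\Lambda)$. So the error of gradient flow is at most $4\epsilon^2\sigma^2+o(\nu\Lambda^{-2})$.

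If $\theta\ge3\epsilon/2$, PCR drops the eigenvalue near $s_1$. The displayed inner product is then nonzero whether or not the eigenvalue near $s_2$ is dropped, and dropping the largest eigenvalue costs order $\Lambda$. So the error is at least $c_\epsilon\nu\Lambda^{-2}$, for some $c_\epsilon>0$ and all large $\Lambda$. If $\theta<3\epsilon/2$, PCR keeps the direction $e$ and has error at least $\sigma^2$. With $\sigma^2=c_\epsilon\nu\Lambda^{-2}$ and $\Lambda$ large, the ratio of the errors exceeds $1/(5\epsilon^2)$ for every threshold. Take $\epsilon$ small enough.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:reuse}}]
Let $X=(t,j)$ be uniform on $\{1,2\}\times\{1,\dots,2^n\}$, and call $t$ its type. For small $\epsilon>0$, put
\[
 \Gamma=\begin{pmatrix}1&1-\epsilon\\1-\epsilon&1\end{pmatrix},\qquad
 D=\mathrm{diag}(B/4,B/2),\qquad
 \alpha^0=D^{-1}(D+\gamma)^{-1}\mathbf 1,\qquad y=\tfrac12\Gamma\alpha^0 .
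\]
Take $Y=y_t$ and $k(x,x')=\Gamma_{tt'}/m+D_{tt}\mathbf 1\{x=x'\}$, which is at most $B$ for large $n$.

We may assume that the training and test inputs are distinct, and that the proportions of each type among the landmarks and in the sample are within $m^{-1/4}$ of $1/2$. The complement has probability smaller than any power of $n$, and ridge predictions are always $O(\sqrt n)$. Let $\Pi$ and $\Pi'$ be the diagonal matrices of these two sets of proportions.

Permuting landmarks of the same type is an isometry of $\Hcal_S$ that preserves $\Sigma_n$ and $\sum_iY_i\tphi(X_i)$. Every estimator \eqref{eq:est} therefore lies in the $\Sigma_n$-invariant plane of functions $\sum_{i\le m}\alpha_{t_i}k(X_i,\cdot)$, $\alpha\in\R^2$. Such a function has errors $e=\Gamma\Pi\alpha-y$ away from the landmarks and $e+D\alpha$ at the landmarks. Its squared norm is $m\,\alpha^T\Pi(\Gamma\Pi+D)\alpha$. The normal equations with ridge parameter $\gamma'\ge0$ are
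\[
 \Big(\frac nm\Gamma\Pi'+D\Big)e=-(\Gamma\Pi+D)(D+\gamma')\alpha .
\]
They imply that $\alpha\to\alpha^0$ and
\[
 \frac nm\,e\ \longrightarrow\ -(I+2\Gamma^{-1}D)(D+\gamma')\alpha^0 .
\]
For $\gamma'=\gamma$ the limit is $-D^{-1}\mathbf 1-2(2-\epsilon)^{-1}\mathbf 1$, which is bounded as $\epsilon\to0$. For $\gamma'=0$ it has order $1/\epsilon$, because $D(D+\gamma)^{-1}\mathbf 1$ is not parallel to $\mathbf 1$. This is the PCR fit when both components in the plane are retained.

If PCR retains neither component, then $e=-y$. If it retains one, every limit of the retained direction is an eigenvector of $(\Gamma+2D)^{-1}\Gamma^2$. The vector $\alpha^0$ is not such an eigenvector for small $\epsilon$. Indeed, at $\epsilon=0$ the nonzero vector $\Gamma^2\alpha^0$ is parallel to $\mathbf 1$, while $(\Gamma+2D)\alpha^0$ is not. So in both of these cases $e$ stays away from zero.

For every threshold and all large $n$, the ratio of the errors is thus at least a constant multiple of $\epsilon^{-2}$, with the constant depending only on $B$ and $\gamma$. Take $\epsilon$ small enough.
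\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AKT} A.~Ali, J.~Z. Kolter and R.~J. Tibshirani. A continuous-time view of early stopping for least squares regression. In \emph{International Conference on Artificial Intelligence and Statistics}, 2019.

\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM Journal on Computing}, 26(5):1510--1523, 1997.

\bibitem{DFKU} P.~S. Dhillon, D.~P. Foster, S.~M. Kakade and L.~H. Ungar. A risk comparison of ordinary least squares vs ridge regression. \emph{Journal of Machine Learning Research}, 14:1505--1511, 2013.

\bibitem{DFH} L.~H. Dicker, D.~P. Foster and D.~Hsu. Kernel ridge vs.\ principal component regression: minimax bounds and the qualification of regularization operators. \emph{Electronic Journal of Statistics}, 11(1):1022--1047, 2017.

\bibitem{DJ} D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81(3):425--455, 1994.

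\bibitem{FMMS} R.~Frostig, C.~Musco, C.~Musco and A.~Sidford. Principal component projection without principal component analysis. In \emph{International Conference on Machine Learning}, 2016.

\bibitem{GR} A.~Green and E.~Romanov. The high-dimensional asymptotics of principal component regression. arXiv:2405.11676, 2024.

\bibitem{Hal} F.~Hallgren. Kernel PCA with the Nyström method. arXiv:2109.05578, 2021.

\bibitem{HW} L.~Hucker and M.~Wahl. A note on the prediction error of principal component regression in high dimensions. \emph{Theory of Probability and Mathematical Statistics}, 109, 2023.

\bibitem{Kato} T.~Kato. \emph{Perturbation theory for linear operators}. Springer, 2nd edition, 1976.

\bibitem{LC} J.~Lin and V.~Cevher. Convergences of regularized algorithms and stochastic gradient methods with random projections. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem{MR} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{Comptes Rendus Mathématique}, 360:1055--1063, 2022.

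\bibitem{RCR} A.~Rudi, R.~Camoriano and L.~Rosasco. Less is more: Nyström computational regularization. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{WS} C.~K.~I. Williams and M.~Seeger. Using the Nyström method to speed up kernel machines. In \emph{Advances in Neural Information Processing Systems}, 2001.

\bibitem{Wu} J.~Wu, P.~L. Bartlett, S.~M. Kakade, J.~D. Lee and B.~Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.

\end{thebibliography}

\end{document}
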